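\documentclass[preprint,11pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\setlist{leftmargin=*,itemsep=2pt,topsep=3pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Nobs}{N_{\mathrm{obs}}}
\newcommand{\GRL}{\mathrm{GRL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{sep}
\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Sharp Worst-Case Separation of Coordinated Paths Generated by the Root Locus}
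\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Generalized Root Locus (GRL) leads $N$ interchangeable robots to $N$ goals in a planar workspace along disjoint streamlines of one harmonic potential. Its known guarantee gives no lower bound on the distance between the paths. We determine this distance in the worst case, up to absolute constants. Suppose that all starts and goals are at least $\delta$ apart, and that the workspace has no reflex corners and has width $w$, a lower bound on the local feature size of its boundary and on the clearance of starts and goals. Distances between paths are measured inside the workspace. With the potential for which every wall is a streamline, at least half of the phases give a separation of order at least $\min\{\delta/N,\,w/N^{3/2}\}$, and in some instances no phase gives a larger order. Adding at most $2N$ explicit virtual disks raises the guarantee to order $\min\{\delta/\sqrt N,\,w/N\}$, and no planner can guarantee a larger order. Neither bound depends on the number of obstacles. We also give bounds for workspaces with reflex corners and for approximate potentials with a small boundary residual.
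\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Robots of radius $\varrho$ can follow a set of precomputed paths with arbitrary and unrelated timings only if the paths are at least $2\varrho$ apart. For an offline planner that leaves the timing to the execution layer, the distance between paths is therefore the basic measure of safety. We study this distance for $N$ interchangeable robots in a planar workspace with obstacles.

Potential fields \cite{Khatib}, harmonic functions \cite{Connolly} and navigation functions \cite{RK} generate motion from a scalar field, and Hyun, Vela and Verriest \cite{HVV} used the root locus for collision-free formation changes. Geometric algorithms handle unlabeled disks whose radius is a constant fraction of the spacing and of the clearance of starts and goals \cite{SYZH,FFG}, but their plans are safe only under a prescribed schedule. Well-separated curves are computed by the algorithms for thick paths \cite{PM,AMP} and fat edges \cite{DEKW}, which do not produce them as integral curves of a harmonic field.

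The closest work is that of Frascarelli, Pallottino and Landi \cite{FLP}. They take the starts and the goals as the poles and zeros of a function $R$, and the paths as the branches of the Generalized Root Locus (GRL) $1+ke^{j\theta}R=0$, $k>0$. Their main theorem shows that every admissible phase $\theta$ yields $N$ disjoint paths, an assignment of the goals and a synchronous time law. It is a theorem about point robots: the distance between the paths is not estimated and has to be checked after planning. We know of no earlier a priori bound on this distance for the GRL among obstacles. The contributions are the following.
\begin{itemize}
\item \emph{Separated coordinated motion} (Theorem~\ref{thm:main}). Let $\delta$ be the spacing of starts and goals and $w$ the width of the workspace (Assumption~\ref{ass:geom}), and let all walls be streamlines. We bound the measure of the phases for which two paths come within a given distance. Without reflex corners, half of the phases give separation at least $c\min\{\delta/N,w/N^{3/2}\}$. After at most $2N$ explicit virtual disks are added, they give at least $c\min\{\delta/\sqrt N,w/N\}$. Here $c>0$ is an absolute constant. By passing to a subdomain, the second bound extends to every bounded workspace in which all starts and goals are connected by routes of clearance $w$ (Corollary~\ref{cor:any}).
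\item \emph{Counting near-contacts} (Proposition~\ref{prop:bridges}). A planarity argument limits the number of near-contacts with disjoint ranges of phases to $2N-2$. This is why the number of obstacles does not enter the separation bounds.
\item \emph{Computed potentials} (Proposition~\ref{prop:computed}). If the walls are only approximately streamlines, the measure bounds persist with an additional term proportional to the boundary residual.
\item \emph{Worst-case optimality} (Theorem~\ref{thm:sharp}). The first bound is sharp for the GRL without virtual disks, even with the best phase. The second is sharp among all systems of paths.
\end{itemize}

Lifting a ray of random direction and controlling its angle with the critical values is an idea from polynomial root finding \cite{Smale,KMS}. Proposition~\ref{prop:sard} below is a quantitative Sard estimate in the spirit of Yomdin \cite{Yomdin}, and the local model of a virtual disk comes from the Milne--Thomson circle theorem \cite{MT}.

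\section{Problem formulation and GRL potential}\label{sec:problem}

\subsection{Workspace and notation}

The workspace $D\subset\mathbb C$ is a bounded domain whose boundary consists of $\Nobs$ disjoint piecewise-smooth Jordan curves, the outer one included. For $N\ge2$, the starts $p_1,\dots,p_N$ and the goals $\zeta_1,\dots,\zeta_N$ are distinct points of $D$. We call them \emph{terminals} and denote their set by $\Sigma$. The charge of a terminal $s$ is $q_s=1$ for a start and $q_s=-1$ for a goal.

All distances refer to the physical workspace. We write $d(z):=\dist(z,\partial D)$, and $d_D(z,z')$ for the infimum of the lengths of the curves joining $z$ to $z'$ in $D$. The imaginary unit is $j$, $\DD(z,r)$ is an open disk, $\DD:=\DD(0,1)$, and $\TT:=\mathbb R/2\pi\mathbb Z$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

By Koebe's theorem, $D$ is conformally equivalent to a domain bounded by circles, which we call its \emph{circular model}. Moreover, for distinct $p,\zeta\in D$ there is a conformal map $\varphi$ of $D$ onto the sphere minus $\Nobs$ radial segments, with $\varphi(\zeta)=0$ and $\varphi(p)=\infty$ \cite[Ch.~V]{Goluzin}. Since $\partial D$ consists of Jordan curves, the first map extends to a homeomorphism of the closures and the second extends continuously to $\overline D$.

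\subsection{Exact potential and Generalized Root Locus}

A \emph{loop function} on $D$ is a function $R$, meromorphic in $D$ and continuous up to the boundary, whose zeros and poles in $\overline D$ are exactly the goals and the starts, all simple. It is \emph{exact} if $\arg R$ is constant on each boundary component, that is, if every wall is a streamline. Its potential, and the phase of a point $z\in\overline D\setminus\Sigma$, are
\[
\Omega:=-\log R=\Phi+j\Psi,\qquad \vartheta(z):=\Psi(z)-\pi\in\TT .
\]
Following \cite{FLP}, we set
\[
\GRL(\theta):=\{z\in D\setminus\Sigma:\ 1+ke^{j\theta}R(z)=0\text{ for some }k>0\}=\{z\in D\setminus\Sigma:\ \vartheta(z)=\theta\}.
\]
The set $\Theta_b$ of \emph{critical phases} consists of the phases of the zeros of $R'$ in $D$, and $\Theta_\partial:=\vartheta(\partial D)$ is the set of \emph{boundary phases}. All other phases are \emph{admissible}.

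\begin{lemma}\label{lem:sheets}
Let $R$ be a loop function and let $I\neq\TT$ be a closed arc of admissible phases, possibly a point. Then $\Sigma\cup\vartheta^{-1}(I)$ is the union of $N$ disjoint compact sets $W_i(I)\subset D$ with $p_i\in W_i(I)$. Each of them is mapped by $R$ homeomorphically onto the sector $\{-re^{-j\theta}:0\le r\le\infty,\ \theta\in I\}$.
\end{lemma}
\begin{proof}
The set is the preimage of the sector. It is compact, it misses $\partial D$, and $R$ is locally conformal at each of its points. Hence it is a covering of the sector. The sector is simply connected, and $\infty$ has $N$ preimages.
\end{proof}

For an admissible $\theta$, the \emph{branches} are the arcs $B_i:=W_i(\{\theta\})\setminus\Sigma$. Since $R$ is injective on a branch, two different points of $\GRL(\theta)$ with the same value of $R$ lie on different branches. The separation and the clearance are
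\[
\gap(\theta):=\min_{i\ne i'}d_D(\overline{B_i},\overline{B_{i'}}),\qquad
\clr(\theta):=\min_i\dist(\overline{B_i},\partial D).
\]
Both are set to zero if $\theta$ is not admissible.

\begin{lemma}\label{lem:osc}
If $E$ is holomorphic in $D$ and continuous on $\overline D$, the oscillation of $\Im E$ on $\overline D$ is at most the sum of its oscillations on the boundary components.
\end{lemma}
\begin{proof}
If a horizontal line misses $E(\partial D)$, the image of each boundary curve has winding number zero about every point of the line. By the argument principle the line misses $E(D)$. So the interval $\Im E(\overline D)$ equals $\Im E(\partial D)$.
\end{proof}

\begin{lemma}\label{lem:exact}
An exact loop function exists and is unique up to a constant factor. It is a product $\varphi_1\cdots\varphi_N$, where $\varphi_i$ is univalent with its pole at $p_i$ and its zero at $\zeta_i$. It takes every value at most $N$ times in $D$, and $\Theta_b\cup\Theta_\partial$ is finite.
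\end{lemma}
\begin{proof}
The product of the radial slit maps of the pairs $(p_i,\zeta_i)$ is exact. The quotient of two exact loop functions has no zeros or poles and has winding number zero on each boundary curve. Its logarithm is therefore single valued, and it is constant by Lemma~\ref{lem:osc}.

The set $R(\partial D)$ lies on finitely many rays. By the argument principle, a value outside these rays is taken exactly $N$ times. Since $R$ is an open map, no value is taken more often. Finally, in the circular model $R$ extends across the boundary by reflection, so it has finitely many critical points in $D$.
\end{proof}

\subsection{Gradient-induced motion}

The result that we strengthen is the following.

\begin{theorem}[{\cite[Theorem~1]{FLP}}]\label{thm:flp}
Let $R$ be a loop function that is meromorphic near $\overline D$, and let $\theta$ be admissible. The $N$ branches are disjoint smooth arcs that join the starts to distinct goals and avoid $\partial D$. If $\lambda>0$ is locally Lipschitz, a maximal solution of $\dot z=\lambda(z)\overline{\Omega'(z)}$ that starts on a branch stays on it and tends to its goal. If $k$ is $C^2$ on $[0,T)$, with $\dot k>0$, $k(0)=0$ and $k(T^-)=\infty$, the $N$ roots of $1+k(t)e^{j\theta}R=0$ perform such motions, leave the starts at time $0$ and reach the goals at time $T$.
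\end{theorem}

These conclusions are conformally invariant. Through the circular model, they hold for every exact loop function.

\section{Near-contacts and critical phases}\label{sec:contacts}

We estimate the set of phases with a near-contact in two ways. The first is global and uses only the topology of the plane.

\begin{definition}[Bridge]
A \emph{bridge} of an admissible phase $\theta$ is a simple arc in $D\setminus\Sigma$ that has its ends on two different branches of $\GRL(\theta)$ and is otherwise disjoint from $\GRL(\theta)$. Its \emph{span} is its image under $\vartheta$.
\end{definition}

Every simple arc in $D\setminus\Sigma$ that joins two different branches contains a bridge: take the part between its last point on the first branch and its next point on $\GRL(\theta)$.

\begin{proposition}[Bridge bound]\label{prop:bridges}
Let $R$ be exact.
\begin{enumerate}
\item A family of bridges with pairwise disjoint spans has at most $2N-2$ members.
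\item The phases $\theta$ that have a bridge with span in $[\theta-\mu,\theta+\mu]$ form a set of outer measure at most $8N\mu$.
\item There are at most $2N-2$ critical phases.
\end{enumerate}
\end{proposition}
\begin{proof}
Consider $m$ bridges with disjoint spans. Each bridge, together with the two branches that it joins, forms a letter H whose four legs end at four distinct terminals. Every point of this figure has its phase in the span, so the $m$ figures are disjoint away from $\Sigma$. Contracting each bridge to a vertex gives a simple bipartite planar graph with $m+2N$ vertices and $4m$ edges. Euler's formula yields $4m\le2(m+2N)-4$, which is item~1.

In item~2, a maximal subset whose points are more than $2\mu$ apart has at most $2N-2$ elements, by item~1. The arcs of length $4\mu$ centered at these elements cover the set.

For item~3, let $R'(b)=0$. For small real $\mu\ne0$ the phase $\vartheta(b)+\mu$ is admissible, and the equation $\Omega=\Omega(b)+j\mu$ has two distinct roots that tend to $b$ as $\mu\to0$. They lie on different branches, so the segment between them contains a bridge, whose span shrinks to $\vartheta(b)$. Now apply item~1.
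\end{proof}

Item~3 is the counterpart of the obstacle-free bound in \cite{HVV} and \cite[Proposition~2]{FLP}; it can also be obtained from the classical count of the zeros of a differential on the double of $D$. The bound needed below is item~2, which makes no reference to critical points.

The second estimate is local. It will be used where the field varies rapidly.

\begin{lemma}\label{lem:graph}
Let $f$ be holomorphic in $\DD(z,2\eps)$, with $f'(z)\ne0$ and $|f'-f'(z)|\le|f'(z)|/2$. Then every $z'\in\DD(z,\eps)$ with $\Im f(z')=\Im f(z)$ is joined to $z$ by an arc on which $\Im f$ is constant.
\end{lemma}
\begin{proof}
Rotate the variable so that $f'(z)>0$. Then $\partial_y\Im f>0$ and $|\partial_x\Im f|\le\partial_y\Im f/\sqrt3$. In the square of side $2\eps$ centered at $z$, the level set of $z$ is therefore a single graph over the horizontal side.
\end{proof}

\begin{proposition}[Local bound]\label{prop:sard}
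Let $f$ be holomorphic in $\DD(x,r)$ with $|f''|\le G$, and let $0<\eps\le r/100$. Call $y\in\mathbb R$ \emph{pinched} if some $z\in\DD(x,r/40)$ and $z'\in\DD(z,\eps)$ lie in different components of $\{\Im f=y\}$. The pinched values have outer measure at most $CG\eps^2$.
\end{proposition}
\begin{proof}
By scaling, let $\DD(x,r)=\DD$. Suppose that a pinched value exists. Then $f$ is not constant, and Lemma~\ref{lem:graph} forces $|f'(z)|\le4G\eps$ at the corresponding point. Hence $|f'|\le2G$ on $\DD$. Put
\[
m:=\max_{|u|\le1/10}|f'(u)|,\qquad n:=2+\log(2G/m),
\]
so that $mn^3\le CG$. Apply Jensen's formula and the standard logarithmic-derivative estimate \cite[\S3.9, Lemma~$\alpha$]{Titchmarsh} to $f'$, on the disk of radius $4/5$ about a point where $m$ is attained. They give at most $Cn$ zeros $b_l$ of $f'$, listed with multiplicity, such that
\begin{equation}\label{eq:logder}
\Bigl|\frac{f''(u)}{f'(u)}-\sum_l\frac1{u-b_l}\Bigr|\le Cn,\qquad|u|\le1/10 .
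\end{equation}

Let $K$ be a large absolute constant. If $Kn\eps\ge1/40$, all pinched values lie in an interval of length $m\le Cmn^2\eps^2$, and we are done. So let $Kn\eps<1/40$. If $z\in\DD(0,1/40)$ is farther than $Kn\eps$ from every $b_l$, then \eqref{eq:logder} gives $|f''/f'|\le C/(K\eps)\le1/(10\eps)$ on $\DD(z,2\eps)$, and Lemma~\ref{lem:graph} applies. A pinched value therefore comes from a point $z$ within $Kn\eps$ of some $b_l$, with $|b_l|\le1/20$. Since $|f''|\le Cm$ for $|u|\le1/20$, we get $|f(z)-f(b_l)|\le Cm(n\eps)^2$. The total measure is at most $Cmn^3\eps^2\le CG\eps^2$.
\end{proof}

\section{Separated coordinated GRL motion}\label{sec:main}

The geometry of an instance enters through three numbers: the spacing $\delta>0$, the width $w>0$ and the corner order $\gamma\in[1,2]$.

\begin{assumption}\label{ass:geom}
Distinct terminals are at distance at least $\delta$. For every $y\in\partial D$:
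\begin{enumerate}[label=(\alph*)]
\item $D\cap\DD(y,w)$ is contained in a Jordan domain $U_y\subset D$ that is bounded by one arc of $\partial D$ and one crosscut of $D$, and $\dist(U_y,\Sigma)\ge w$;
\item for $0<r<w$, the set $D\cap\partial\DD(y,r)$ has length at most $\pi r(\gamma+r/w)$.
\end{enumerate}
\end{assumption}

Condition (a) says that only one wall is present at scale $w$, and it implies $d(s)\ge w$ for $s\in\Sigma$. Condition (b) holds with $\gamma=1$ if a disk of radius $w$ outside $D$ touches $\partial D$ at $y$, as happens for obstacles inflated by $w$. Every polygonal instance satisfies the assumption for some $\delta$ and $w$, with $\gamma\pi$ the maximum of $\pi$ and the interior angles: take for $U_y$ a sector at a nearby vertex, or a half disk.

Let $\Omega_0=\Phi_0+j\Psi_0$ be the exact potential of $D$. We call its root locus the \emph{plain} GRL. Near a terminal $s$,
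\begin{equation}\label{eq:as}
q_s\Omega_0'(z)=\frac1{z-s}+a_s+O(z-s),
\end{equation}
where $a_s$ represents the ambient field. A source in a strong uniform flow has a stagnation point close to it, at $s-1/a_s$, and two branches can pass very near each other there. We cover this point with a virtual obstacle.

\begin{definition}[Guards]\label{def:guards}
Let $\ell:=\frac1{100}\min\{\delta,w/\sqrt N\}$. A terminal $s$ is \emph{guarded} if $|a_s|\ge10/\ell$. Its \emph{guard} is the closed disk with center $b_s:=s-1/a_s$ and radius $1/(2|a_s|)$. The \emph{guarded} GRL is the root locus of the exact loop function of the domain $D_g$ obtained by removing the guards from $D$.
\end{definition}

A guard lies within $0.15\,\ell$ of its terminal and does not contain it. So the guards are disjoint, lie in $D$ and miss every $U_y$. Since they are virtual, $\gap$ and $\clr$ are still measured with $d_D$ and $\partial D$. We write $\PP$ for the outer Lebesgue measure on $\TT$ divided by $2\pi$.

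\begin{theorem}[Separated coordinated GRL motion]\label{thm:main}
Let Assumption~\ref{ass:geom} hold and let $\eps>0$. There is an absolute constant $C$ such that:
\begin{enumerate}
\item \emph{(Admissibility.)} The conclusions of Theorem~\ref{thm:flp} hold for all but at most $2N-2+\Nobs$ phases of the plain GRL, and for all but at most $4N-2+\Nobs$ phases of the guarded GRL.
\item \emph{(Plain separation.)} For the plain GRL,
\[
\PP\{\gap<\eps\}\le C\bigl[N^2(\eps/\delta)^2+N^3(\eps/w)^2+N^2(\eps/w)^{2/\gamma}\bigr].
\]
\item \emph{(Guarded separation.)} For the guarded GRL,
\[
\PP\{\gap<\eps\}\le C\bigl[N(\eps/\delta)^2+N^2(\eps/w)^{2/\gamma}\bigr].
\]
\item \emph{(Clearance.)} For both, $\PP\{\clr<\eps\}\le CN\Nobs(\eps/w)^{1/\gamma}$.
\end{enumerate}
In particular, in each case at least half of the phases satisfy $\clr(\theta)\ge cw/(N\Nobs)^\gamma$ and
\begin{equation}\label{eq:half}
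\gap(\theta)\ge c\min\Bigl\{\frac\delta N,\frac w{N^{3/2}},\frac w{N^\gamma}\Bigr\}\ \ \text{(plain)},\qquad
\gap(\theta)\ge c\min\Bigl\{\frac\delta{\sqrt N},\frac w{N^\gamma}\Bigr\}\ \ \text{(guarded)}.
\end{equation}
\end{theorem}

\emph{Strategy of the proof.} We use $\ell$ as the unit of length. The field may then be as large as $\sqrt N$, but its derivative is a bounded function plus a function of squared $L^2$ norm $O(N)$ (Step~1). The guards preserve this property (Step~2). Near a guard the potential is a perturbation of an explicit model (Step~3), and if the perturbation is small there is no near-contact at any admissible phase (Step~4). A conformal chart reduces the walls to the interior case (Step~5). Step~6 adds up the bad phases, by Proposition~\ref{prop:bridges} where $\Omega''$ is uniformly controlled and by Proposition~\ref{prop:sard} elsewhere. Some guards may fail, but their total cost is paid by the $L^2$ bound.

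\begin{proof}
Item~1 follows from Proposition~\ref{prop:bridges}, since each boundary component gives one boundary phase and there are at most $2N$ guards.

For the other items, let $D'$ be $D$ or $D_g$, and let $\Omega$ be its exact potential. In the plain case no terminal counts as guarded. Scale so that $\ell=1$. Then the terminals are at least $100$ apart and $w\ge100\sqrt N$. We use the following consequence of Bloch's theorem. If $f$ is holomorphic in $\DD(z,r)$ and $e^{-f}$ takes every value at most $m$ times, then
\begin{equation}\label{eq:bloch}
|f'(z)|\le Cm/r .
\end{equation}
Indeed, the image of $f$ contains a disk of radius $cr|f'(z)|$, and it cannot contain $m+1$ points that are congruent modulo $2\pi j$.

\emph{Step 1 (the plain field).} Write $\Omega_0'=S+g$ with $S(z):=\sum_sq_s/(z-s)$. By Lemma~\ref{lem:exact}, $g$ is the sum of the $N$ holomorphic functions
\[
g_i(z):=-\frac{\varphi_i'(z)}{\varphi_i(z)}-\frac1{z-p_i}+\frac1{z-\zeta_i}.
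\]
Fix $z\in D$ and put $d=d(z)$. One of the circles about $z$ with radii $d/4$, $d/2$, $3d/4$ is at distance at least $d/8$ from both $p_i$ and $\zeta_i$. On this circle $|g_i|\le C/d$, by \eqref{eq:bloch} with $m=1$. The maximum principle gives $|g(z)|\le CN/d(z)$, and Cauchy's estimate gives $|g'(z)|\le CN/d(z)^2$.

Let $X:=\{z\in D:d(z)>w/4,\ \dist(z,\Sigma)>1\}$, a subset of $D'$. The $n$-th nearest terminal to a point of $X$ is at distance at least $c\sqrt n$. This proves the first two of the bounds
\begin{equation}\label{eq:plain}
|S|+|g|\le C\sqrt N\ \text{ on }X,\qquad|g'|\le C\ \text{ on }X,\qquad\int_X|S'|^2\le2\pi N .
\end{equation}
The third is an instance of the isometry of the Beurling transform. In the sum $S$, replace $1/(z-s)$ by $\overline{z-s}$ on $\DD(s,1)$. The resulting function $S_1$ is Lipschitz and decays at infinity, so integration by parts gives $\int_{\mathbb C}|\partial S_1|^2=\int_{\mathbb C}|\bar\partial S_1|^2=2\pi N$.

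Let $h_s:=q_s\Omega_0'-1/(z-s)$, so that $h_s(s)=a_s$, and let $G_s:=\max_{|z-s|\le10}|h_s'|$. By the maximum principle and the mean value inequality, $G_s\le C+C\|S'\|_{L^2(9<|z-s|<11)}$. These annuli are disjoint subsets of $X$. Together with the maximum principle for $h_s$, this gives
\begin{equation}\label{eq:Gs}
|a_s|\le C\sqrt N,\qquad\sum_sG_s^2\le CN .
\end{equation}

\emph{Step 2 (the effect of the guards).} The function $E:=\Omega-\Omega_0$ is holomorphic and single valued in $D'$, because both loop functions have winding number zero on each component of $\partial D'$. We claim that
\begin{equation}\label{eq:energy}
\int_{D'}|E'|^2\le CN .
\end{equation}
For a guarded $s$, take a smooth cutoff $\chi_s$ that equals $1$ on the guard, is supported in $\DD(b_s,3/(4|a_s|))$, and satisfies $0\le\chi_s\le1$ and $|\nabla\chi_s|\le C|a_s|$. On that disk $|\Omega_0'|\le5|a_s|+G_s$. Hence the function $v:=\sum_s\chi_s\cdot(\Psi_0(b_s)-\Psi_0)$ satisfies
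\[
\int|\nabla v|^2\le C\sum_s(1+G_s^2)\le CN .
\]
The difference $v-\Im E$ is constant on each component of $\partial D'$. The flux of $\Im E$ through each component is zero, since $\Re E$ is single valued. We apply Green's formula in the circular model of $D'$, where both functions are smooth up to the boundary, and use the conformal invariance of Dirichlet integrals. The result is $\int_{D'}\nabla\Im E\cdot\nabla(v-\Im E)=0$, and \eqref{eq:energy} follows from the Cauchy--Schwarz inequality.

Define
\[
\beta_s:=1+\max_{8\le|z-s|\le10}|q_s\Omega'(z)-a_s|,\qquad A_s:=|a_s|+\beta_s .
\]
Since $\beta_s\le2+10G_s+C\|E'\|_{L^2(7<|z-s|<11)}$, the bounds \eqref{eq:plain}--\eqref{eq:energy} give
\begin{equation}\label{eq:beta}
\sum_s\beta_s^2\le CN,\qquad A_s\le C\sqrt N,\qquad|\Omega'(z)|\le C\sqrt N\ \text{ if }\DD(z,1)\subset X .
\end{equation}

\emph{Step 3 (the field near a terminal).} For a guarded $s$ we use the coordinate $u:=a_s(z-b_s)$. In it the guard is $|u|\le1/2$ and the terminal is $u=1$. Let $Y_s$ be the disk $\DD(s,7)$, with the set $|u|\le1/3$ removed if $s$ is guarded. We show that $\Omega'$ continues meromorphically to $Y_s$ and that, for an absolute $C_0\ge2$,
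\begin{equation}\label{eq:near}
\Bigl|q_s\Omega'(z)-\frac1{z-s}\Bigr|\le C_0A_s,\qquad z\in Y_s .
\end{equation}
If $s$ is not guarded, this is the maximum principle. If it is guarded, we compare $q_s\Omega$ with the Milne--Thomson correction of $u+\log(u-1)$:
\begin{equation}\label{eq:model}
M(u):=u+\frac1{4u}+\log\Bigl(u+\frac1{4u}-\frac54\Bigr),\qquad
M'(u)=\frac{(u^2-\frac14)(u^2-\frac u4+\frac14)}{u^2(u-1)(u-\frac14)} .
\end{equation}
The function $\Im M$ is constant on $|u|=1/2$. The zeros of $M'$ are $\pm1/2$ and $(1\pm j\sqrt{15})/8$. They are simple, and all four lie on that circle.

Put $r:=1/(2|a_s|)\le1/20$ and $F:=q_s\Omega-M(u)$. On the annulus $r<|z-b_s|\le9$, the function $F$ is holomorphic and single valued, and $\Im F$ is constant on the inner circle. On the outer circle $|dF/dz|\le C\beta_s$, because $M'(u)=1+O(1/u)$. So the Laurent coefficients of $F$ about $b_s$ satisfy
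\[
F_{-n}=\overline{F_n}\,r^{2n},\qquad n|F_n|\le C\beta_s9^{1-n},\qquad n\ge1 .
\]
For $\rho=|z-b_s|\in[2r/3,8]$ the series converges, and
\begin{equation}\label{eq:F}
\Bigl|\frac{dF}{dz}\Bigr|\le C\beta_s\sum_{n\ge1}9^{1-n}\bigl(\rho^{n-1}+r^{2n}\rho^{-n-1}\bigr)\le C\beta_s .
\end{equation}
Since $M'(u)-1/(u-1)$ is bounded for $|u|\ge1/3$, this proves \eqref{eq:near}.

We record two consequences. First, the phase of a guard circle is a boundary phase. A connected subset of a level set of the continued $\Psi$ that meets a branch therefore cannot meet a guard, and it is contained in that branch.

Second, let $r_s:=1/(2C_0A_s)$ and call $\DD(s,r_s)$ the \emph{core} of $s$. It is disjoint from the guard. On the core, $\Re\bigl(q_s(z-s)\Omega'(z)\bigr)\ge1/2$, so $\vartheta$ maps each circle $|z-s|=\rho<r_s$ bijectively onto $\TT$. The branch that ends at $s$ meets all these circles. Hence no other branch of the same phase enters the core.

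\emph{Step 4 (effective guards).} There are absolute constants $\eta_0,c_0\in(0,1)$ with the following property. If $s$ is guarded and $\beta_s\le\eta_0|a_s|$, then for every admissible phase
\begin{equation}\label{eq:effective}
|z-z'|\ge c_0/|a_s|\quad\text{whenever $z,z'$ lie on different branches and }|z-s|<5 .
\end{equation}
We then say that $s$ has an \emph{effective} guard.

Suppose that no such constants exist. By \eqref{eq:F}, in the coordinate $u$ we obtain a sequence of instances with functions $f_n=q_s\Omega$ such that $\sup|f_n'-M'|\to0$ on the images of the sets $Y_s$. We also obtain points $u_n,u_n'$ on different branches, with $|u_n-u_n'|\to0$. Along a subsequence, $u_n$ tends to a point $u_\infty$ of the sphere with $|u_\infty|\ge1/2$. The core contains the disk $|u-1|<1/(4C_0)$, so $u_\infty\ne1$. Hence the $f_n'$ are uniformly bounded on disks of a fixed radius about $u_n$. For large $n$, the values $\Im f_n(u_n)$ and $\Im f_n(u_n')$ of a local determination, being close and congruent modulo $2\pi$, are equal.

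If $M'(u_\infty)\ne0$, which includes the case $M'(\infty)=1$, Lemma~\ref{lem:graph} joins $u_n$ to $u_n'$ by a level arc for large $n$. This is a contradiction.

Otherwise $u_\infty$ is one of the four simple zeros on the guard circle. Send this circle to the real axis by a M\"obius map that takes $u_\infty$ to $0$. After subtraction of constants, the $f_n$ are real on the axis and converge near $0$ to a function with a simple critical point. For large $n$, $f_n$ has exactly one critical point near $0$, and it is real by symmetry. Thus $f_n=\mathrm{const}\pm\omega_n^2$, where the $\omega_n$ are real on the axis and converge to a conformal coordinate. In the coordinate $\omega_n$, the two points lie in an open half disk that is centered at the origin, has a real diameter, and corresponds to a subset of $D'$. Every level set of $\Im\omega^2$ in such a half disk is connected. This is again a contradiction.

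\emph{Step 5 (the walls).} Put $\tau:=(\eps/w)^{1/\gamma}$. Items 2--4 are trivial unless $N\tau\le c_*$, where $c_*$ is a small absolute constant. We assume this, and in particular $\eps\le w/4$.

Let $z\in D$ with $d(z)\le w/2$, and let $y\in\partial D$ be a nearest point. Map $U_y$ conformally onto the upper half of $\DD$ so that the arc of $\partial D$ goes to the diameter. Compose with an automorphism of $\DD$ to obtain a map $H$ with $H(z)=0$. The image $H(U_y)$ is a hyperbolic half-plane, so it is starlike about $0$. The function $f:=\Omega\circ H^{-1}$ has constant imaginary part on the bounding geodesic and extends to $\DD$ by reflection. By Lemma~\ref{lem:exact} and the open mapping theorem, $e^{-f}$ takes every value at most $2N$ times. So \eqref{eq:bloch} and Cauchy's estimate give
\begin{equation}\label{eq:chart}
|f'|+|f''|\le CN\quad\text{on }\DD(0,1/2).
\end{equation}
We claim that
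\begin{equation}\label{eq:holder}
|H(z')|\le C\tau\quad\text{whenever }d_D(z,z')<\eps .
\end{equation}

Let $\rho:=\max\{d(z),\eps\}$, and let $V$ be the component of $D\cap\DD(y,2\rho)$ that contains $z$. We first show that $|H|\le4e(2\rho/w)^{1/\gamma}$ on $V$. We may suppose that $L:=\log(w/2\rho)>0$. The function $x\mapsto\min\{1,L^{-1}\log^+(w/|x-y|)\}$ equals $1$ on $V$ and $0$ on the crosscut. By Assumption~\ref{ass:geom}(b), its Dirichlet integral over $U_y$ is at most
\[
L^{-2}\int_{2\rho}^w\pi\Bigl(\gamma+\frac rw\Bigr)\frac{dr}r\le\frac{\pi(\gamma L+1)}{L^2}.
\]
Transplanting it by $H$ and extending it evenly to $\DD$ doubles this integral. By Gr\"otzsch's theorem \cite[Ch.~II]{LV}, a function that vanishes on $\partial\DD$ and equals $1$ on a continuum containing $0$ and $u\neq0$ has Dirichlet integral at least $2\pi/\log(4/|u|)$. Hence $\log(4/|H|)\ge L^2/(\gamma L+1)\ge L/\gamma-1$ on $V$, as required.

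If $\rho=\eps$, then $z'\in V$, and \eqref{eq:holder} follows. If $\rho>\eps$, then $\DD(z,\rho)\subset V$, and the Schwarz lemma gives $|H(z')|\le C(\eps/\rho)(\rho/w)^{1/\gamma}\le C\tau$. This proves \eqref{eq:holder}.

By \eqref{eq:chart} and \eqref{eq:holder}, $\Psi$ varies by at most $CN\tau<1$ on the set $\{z':d_D(z,z')<\eps\}$. If $d(z)<\eps$, this set contains the segment $[z,y)$. Then $\vartheta(z)$ is within $CN\tau$ of one of the $\Nobs$ phases of $\partial D$. This proves item~4.

\emph{Step 6 (summation).} We prove that
\begin{equation}\label{eq:total}
\PP\{\gap<\eps\}\le C\Bigl(N^2\tau^2+N\eps^2+\eps^2\sum_{s\in\Sigma'}A_s^2\Bigr),
\end{equation}
where $\Sigma'$ is the set of terminals without an effective guard. We may assume that $\sqrt N\eps\le c_*$. By \eqref{eq:beta}, if $c_*$ is small enough then $\eps\le10^{-5}r_s$ and $\eps|a_s|<c_0$ for all $s$. By \eqref{eq:beta} and \eqref{eq:near}, every $z\in D'$ with $d(z)>w/2$ then satisfies the following alternative.
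\begin{itemize}
\item[$(*)$] Either $\DD(z,\eps)$ lies in a core, or the continued $\Omega$ is holomorphic on $\DD(z,\eps)$, with $|\Omega'|\le C\sqrt N$, and $\Psi$ varies there by less than $1$.
\end{itemize}

Let $\theta$ be admissible with $\gap(\theta)<\eps$, and choose $z,z'$ on different branches with $d_D(z,z')<\eps$. They do not lie in a common core. By Step~5 and $(*)$, a local determination of $\Psi$ takes the same value at $z$ and $z'$. We distinguish three positions of $z$.

(i) \emph{Near a wall: $d(z)\le w/2$.} The segment $[0,H(z')]$ lies in $H(U_y)$ and has length at most $C\tau$. The function $\Im f$ has equal values at its ends, so by \eqref{eq:chart} it deviates from them by at most $CN\tau^2$. The preimage of the segment contains a bridge with span within $CN\tau^2$ of $\theta$. By Proposition~\ref{prop:bridges}, applied in $D'$, these phases have measure at most $CN^2\tau^2$.

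(ii) \emph{In the open: $d(z)>w/2$ and $\dist(z,\Sigma)\ge5$.} Let $x$ be a point of the lattice $\frac1{40}(\mathbb Z+j\mathbb Z)$ nearest to $z$. Then $\DD(x,2)\subset X$. Put
\[
m_x^2:=\int_{\DD(x,2)}\bigl(|S'|^2+|E'|^2\bigr).
\]
These disks have bounded overlap, so $\sum_xm_x^2\le CN$. On $\DD(x,1)$ we have $|\Omega''|=|S'+g'+E''|\le C(1+m_x)$. If $m_x\le1$, the segment $[z,z']$ contains a bridge with span within $C\eps^2$ of $\theta$. By Proposition~\ref{prop:bridges}, all such lattice points together contribute at most $CN\eps^2$. If $m_x>1$, Proposition~\ref{prop:sard} bounds the contribution of $x$ by $Cm_x^2\eps^2$. The sum is again at most $CN\eps^2$.

(iii) \emph{Near a terminal: $|z-s|<5$.} By \eqref{eq:effective}, $s\in\Sigma'$. Since $z$ and $z'$ are not both in the core, $|z-s|\ge r_s/2$. For each $\rho=2^{n-1}r_s<5$, $n\ge0$, cover the set
\[
\{x\in D':\ \rho\le|x-s|<\min(2\rho,5)\}
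\]
by at most $C$ disks $\DD(x,\rho/4000)$ centered in it. Each disk $\DD(x,\rho/50)$ lies in $Y_s$; for a guarded $s$ this follows from $\rho|a_s|\le|u(x)-1|\le3|u(x)|$. By \eqref{eq:near}, $|\Omega'|\le CA_s$ on this disk, so $|\Omega''|\le CA_s/\rho$ on $\DD(x,\rho/100)$. By Step~3, $z$ and $z'$ lie in different components of the level set of the continued $\Psi$. Proposition~\ref{prop:sard} gives a contribution of at most $CA_s\eps^2/\rho$. The sum over $\rho$ is at most $CA_s\eps^2/r_s\le CA_s^2\eps^2$.

This proves \eqref{eq:total}. In the plain case, $\sum_sA_s^2\le CN^2$. In the guarded case, a terminal of $\Sigma'$ has $|a_s|<10$ or $|a_s|<\beta_s/\eta_0$. Hence $A_s\le C\beta_s$, and $\sum_{\Sigma'}A_s^2\le CN$ by \eqref{eq:beta}. In the original units, $\eps^2$ becomes $\eps^2/\ell^2\le C(\eps/\delta)^2+CN(\eps/w)^2$. Since $(\eps/w)^2\le\tau^2$, items~2 and~3 follow. For \eqref{eq:half}, choose the thresholds so that the separation bound and the clearance bound each fail with measure at most $1/4$.
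\end{proof}

The planner is free to work in a subdomain. This removes the regularity hypothesis, the corner exponent and the dependence of the clearance on $\Nobs$.

\begin{corollary}[Arbitrary workspaces]\label{cor:any}
Let $P\subset\mathbb C$ be a bounded open set. Suppose that the terminals are at least $\delta$ apart and lie in one component $Q$ of $\{z:\dist(z,\mathbb C\setminus P)\ge w\}$. Then there is a workspace $D\subset P$, at distance at least $w/2$ from $\partial P$, with the following property. For at least half of the phases, the branches of its guarded GRL are at mutual Euclidean distance at least $c\min\{\delta/\sqrt N,\,w/N\}$.
\end{corollary}
\begin{proof}
Tile the plane by regular hexagons of side $w/100$, and take the union of the closed tiles that meet the open $w/4$-neighbourhood of $Q$. Its interior is connected. Since three tiles meet at each vertex, its boundary consists of disjoint simple polygons. Round each corner by a tangent circular arc of radius $w/1000$, and call the resulting domain $D$. It contains the $w/5$-neighbourhood of $Q$ and lies in the $w/2$-neighbourhood.

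The boundary of $D$ is $C^1$, has curvature at most $1000/w$, and is made of finitely many local patterns scaled by $w$. So there is an absolute $c_1$ such that $\partial D$ is a single graph of slope at most $1/2$ in each disk of radius $2c_1w$ centered on it. Assumption~\ref{ass:geom} then holds with width $c_1w$, $\gamma=1$ and $U_y=D\cap\DD(y,c_1w)$. Moreover, $d_D(z,z')\le2|z-z'|$ whenever $|z-z'|\le cw$. Apply \eqref{eq:half}.
\end{proof}

Under these hypotheses, disk robots of radius at most $c\min\{\delta/\sqrt N,w/N\}$ touch neither the obstacles nor one another, whatever speed each of them chooses.

\begin{remark}[The phase of largest margin]
Algorithm~1 of \cite{FLP} selects a phase by maximizing its margin from the excluded phases. For the plain GRL with $\Nobs\le N$, the phase farthest from $\Theta_b\cup\Theta_\partial$ satisfies the first bound of \eqref{eq:half}. Indeed, its margin is at least $\pi/(3N)$. In cases (ii) and (iii) of Step~6 one has $|\Omega''|\le CN$ on $[z,z']$. So, with the units and smallness conditions of that step, $\gap(\theta)<\eps$ always yields a bridge with span within $CN(\eps^2+\tau^2)$ of $\theta$. By Lemma~\ref{lem:sheets}, every span contains a phase that is not admissible. Hence $N^2(\eps^2+\tau^2)\ge c$.
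\end{remark}

\section{Computed potentials}\label{sec:computed}

In practice the walls are only approximately streamlines. Let $D'$ be $D$ or $D_g$, with the guards as in Definition~\ref{def:guards}. Let $\widetilde R$ be a loop function on $D'$ with winding number zero on each boundary component. Its \emph{defect} $\eta$ is the sum of the oscillations of $\arg\widetilde R$ on these components.

The truncated reflection products of \cite{FLP}, built in the circular model of $D'$ and pulled back, are of this kind. For them $\eta\le\pi\sum_ir_i\bar\eps_i$, where $r_i$ is the radius of the $i$-th circle and $\bar\eps_i$ is the largest normal component of the field on it \cite[Proposition~3]{FLP}.

\begin{proposition}[Stability]\label{prop:computed}
Under Assumption~\ref{ass:geom}, the separation and clearance bounds of Theorem~\ref{thm:main} for $D'$ (item~2 or~3, and item~4) hold for the GRL of $\widetilde R$, with $C(N+\Nobs)\eta$ added to their right-hand sides. In particular, \eqref{eq:half} holds for at least half of the phases if $\eta\le c/(N+\Nobs)$.
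\end{proposition}
\begin{proof}
We may assume that $0<\eta\le1/10$. We use the units and the smallness conditions of Steps~5 and~6. Symbols without a tilde refer to the exact loop function $R$ of $D'$. The function $\widetilde E:=-\log(\widetilde R/R)$ is holomorphic and single valued. By Lemma~\ref{lem:osc}, after multiplying $R$ by a constant we have $|\Im\widetilde E|\le\eta/2$.

Discard the phases within $2\eta$ of $\Theta_b\cup\Theta_\partial$; their measure is at most $C(N+\Nobs)\eta$. For a remaining $\theta$, let $I:=[\theta-\eta/2,\theta+\eta/2]$. Every point of $\widetilde R$-phase $\theta$ lies in some $W_i(I)$, hence not on $\partial D'$. On $W_i([\theta-2\eta,\theta+2\eta])\setminus\Sigma$, the function $\Omega$ is a conformal coordinate that ranges over a strip. The gradient estimate for the harmonic function $\Im\widetilde E$, on disks of radius $3\eta/2$ in this strip, gives $|d\widetilde E/d\Omega|\le2/3$ on $W_i(I)\setminus\Sigma$. So $\theta$ is admissible for $\widetilde R$, and $\widetilde B_i\subset W_i(I)$ by connectedness. The clearance bound now follows from Step~5.

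Suppose that $z\in\widetilde B_i$ and $z'\in\widetilde B_{i'}$, with $i\ne i'$ and $d_D(z,z')<\eps$. A core meets only one of the sets $W_l(I)$. By Step~5 and $(*)$, the two points are therefore joined in $D'\setminus\Sigma$ by an arc of $d_D$-diameter less than $2\eps$ on which $\Psi$ varies by less than $1$. Near a wall we take a curve of length less than $\eps$, and elsewhere an arc in the connected set $\DD(z,\eps)\cap D'$. Some subarc joins two different sets $W_l(I)$ and otherwise has its phases outside $I$. As $\TT\setminus I$ has length greater than $1$, both ends of this subarc have phase $\theta+\eta/2$, or both have phase $\theta-\eta/2$. Hence $\gap(\theta+\eta/2)<2\eps$ or $\gap(\theta-\eta/2)<2\eps$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Worst-case instances}\label{sec:sharp}

\begin{theorem}[Worst-case optimality]\label{thm:sharp}
Let $N\ge2$ and $\delta,w>0$. Each of the following holds in some instance that satisfies Assumption~\ref{ass:geom} with these values.
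\begin{enumerate}
\item \emph{(Any planner.)} $D$ is convex, $\gamma=1$, and among any $N$ curves in $D$ that join the starts to distinct goals, two are at distance at most $C\min\{\delta/\sqrt N,w/N\}$.
\item \emph{(Plain GRL.)} $D$ is convex, $\gamma=1$, and the plain GRL has $\gap(\theta)\le C\min\{\delta/N,w/N^{3/2}\}$ for every $\theta$.
\item \emph{(Corners.)} For a given $\gamma\in(1,2)$, $D$ is a polygon and the plain GRL has $\gap(\theta)\le C_\gamma w/N^\gamma$ for every $\theta$, where $C_\gamma$ depends only on $\gamma$.
\end{enumerate}
\end{theorem}

The instances of item~1 also satisfy the hypotheses of Corollary~\ref{cor:any}. For item~2 we move the starts slightly, so that the phases of their stagnation points become equally spaced.

\begin{lemma}\label{lem:spread}
There are absolute constants $\eta_1>0$ and $n_0$ with the following property. Let $n\ge n_0$ of the starts be placed at $x_l+jt_l/\alpha_l$, where $t\in[-5,5]^n$ and $\alpha_l\in\mathbb C\setminus\{0\}$. Put $\xi=\alpha_l(z-x_l)$. Suppose that the disk $|\xi|<10$ lies in $D$ and that, on this disk,
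\begin{equation}\label{eq:spread}
\Omega_0=\log(\xi-jt_l)+\xi+\kappa_l+E_l(\xi,t),\qquad l=1,\dots,n,
\end{equation}
where $\kappa_l$ is a constant independent of $t$, and $E_l$ is continuous, holomorphic in $\xi$ and bounded by $\eta_1$. Then for some $t$ one has $\gap(\theta)\le C/(\sqrt n\min_l|\alpha_l|)$ for all $\theta$.
\end{lemma}
\begin{proof}
By Rouch\'e's theorem, \eqref{eq:spread} has a simple critical point $\xi_l(t)=jt_l-1+O(\eta_1)$, continuous in $t$. The second derivative there is $-1+O(\eta_1)$. Its phase is $t_l+\Im\kappa_l+e_l(t)$, where $e_l$ is continuous and $|e_l|\le1$. Choose $t_l^0\in[-\pi,\pi]$ with $t^0_l+\Im\kappa_l\equiv2\pi l/n$. By Brouwer's theorem, the map $t\mapsto t^0-e(t)$ has a fixed point in the cube. For this $t$ all the phases $2\pi l/n$ are critical.

An admissible phase is then $2\pi l/n+\mu$ with $0<|\mu|\le\pi/n$. For large $n$, the equation $\Omega_0=\Omega_0(\xi_l)+j\mu$ has two distinct roots with $|\xi-\xi_l|\le C/\sqrt n$. They lie on different branches.
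\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
It suffices to give one instance for each term of a minimum. A large disk, with the terminals near its center, has arbitrarily large width. A long rectangle of height $\pi$, with the terminals at distance at least $1$ from its sides, has width $1/10$. Both have $\gamma=1$, and both may be rescaled.

\emph{Item 1.} In a large disk, put the starts on a grid of mesh $\delta$ inside a circle of radius $C\delta\sqrt N$, and put the goals outside it. All $N$ curves cross the circle, so two of them are within $C\delta/\sqrt N$. In a long rectangle of height $10\pi w$, put the terminals on the axis at spacing $\delta$, with all starts to the left of all goals. All curves cross one vertical segment, so two of them are within $Cw/N$.

These instances also give items~2 and~3 for bounded $N$, after enlarging the constants. From now on $N$ is large.

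\emph{Item 2, the term $\delta/N$.} Let $\delta=1$ and $n=\lfloor\sigma^2N\rfloor$, where $\sigma$ is a small absolute constant. On a grid of mesh $2$, choose $N-n$ starts in $\DD(-10\sqrt N,3\sqrt N)$, the $N$ goals in $\DD(10\sqrt N,3\sqrt N)$, and sites $x_1,\dots,x_n$ in $\DD(0,3\sqrt n)$ for the remaining starts.

Consider first the free potential $\sum_sq_s\log(z-s)$. Let $\alpha_l:=\sum_{s\ne x_l}q_s/(x_l-s)$, computed with the movable starts at their sites. Each fixed terminal contributes at least $1/(64\sqrt N)$ to $\Re\alpha_l$, and the other sites together contribute at most $C\sqrt n$ in modulus. So $|\alpha_l|\ge\sqrt N/100$ for small $\sigma$, and the terminals stay at least $1$ apart for all $t$. In \eqref{eq:spread}, the second-order Taylor remainder is at most $C(\log N)/N$. The displacement of the other starts contributes at most
\[
\sum_{l'\ne l}\frac C{|\alpha_{l'}||x_l-x_{l'}|}\le C\sigma .
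\]
Thus $|E_l|\le\eta_1/2$ for small $\sigma$ and large $N$.

The exact potential of $\DD(0,\rho)$ differs from the free one by $\sum_sq_s\log(1-\bar sz/\rho^2)$. This tends to zero as $\rho\to\infty$, uniformly in $t$ and on compact sets. Lemma~\ref{lem:spread} gives $\gap\le C/N$.

\emph{Item 2, the term $w/N^{3/2}$.} If $\phi$ maps a simply connected workspace conformally onto the right half-plane, the exact potential is
\begin{equation}\label{eq:sc}
\sum_sq_s\log\bigl[(\phi(z)-\phi(s))(\phi(z)+\overline{\phi(s)})\bigr].
\end{equation}
Consider this expression first in the strip $|\Im z|<\pi/2$, with $\phi(z)=e^z$. Put the starts at $x_l=lL$ for $1\le l\le N$, and the goals at $lL$ for $N<l\le2N$. Let the starts with $l>N/2$ move, with $\alpha_l=2l$; they move vertically.

Let $L\to\infty$ with $N$ fixed. Near $x_l$, each of the $l-1$ terminals on the left contributes $2z+o(1)$. Each terminal $s$ on the right contributes $q_s\log(-e^{2\Re s})+o(1)$, and this constant does not depend on $t$. For $|\xi|<10$, the $l$-th start contributes $\log(\xi-jt_l)+O(1/N)$ plus a constant independent of $t$. So \eqref{eq:spread} holds with $|E_l|\le C/N+o(1)\le\eta_1/2$.

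Fix a large $L$ and exhaust the strip by rectangles. By the Carath\'eodory kernel theorem their maps $\phi$, suitably normalized, converge to $e^z$ locally uniformly. Hence \eqref{eq:spread} holds with $|E_l|\le\eta_1$ in a long rectangle, and Lemma~\ref{lem:spread} gives $\gap\le C/N^{3/2}$. The width is $1/10$ and the spacing is as large as we wish.

\emph{Item 3.} Take an infinite corridor with two straight arms and one bend, whose inner vertex $v$ has interior angle $\gamma\pi$. Let $Z$ map it conformally onto the strip, ends to ends. Put the starts at $Z^{-1}(-lL)$ and the goals at $Z^{-1}(lL)$, for $1\le l\le N$. As $L\to\infty$, the terminals move apart and approach the midlines of the arms. The expression \eqref{eq:sc} with $\phi=e^Z$, up to an additive constant, tends to $2NZ$ locally uniformly. As before, cutting off the arms far away changes it arbitrarily little on compact sets. The resulting polygon satisfies Assumption~\ref{ass:geom} with a width that depends only on $\gamma$.

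For each phase, the function $e^{-2NZ}$ takes a value of that phase at two points whose images lie on the inner normal at $Z(v)$, at distances between $\pi/N$ and $3\pi/N$ from $Z(v)$. By Rouch\'e's theorem, uniformly in the phase, the loop function of the polygon takes that value at two points whose images are within $4\pi/N$ of $Z(v)$. For an admissible phase they lie on different branches. Near $v$, $|Z(z)-Z(v)|$ is comparable to $|z-v|^{1/\gamma}$. So both points are within $C_\gamma N^{-\gamma}$ of $v$, and their $d_D$-distance is at most twice this.
\end{proof}

In items~2 and~3 the two close points have the same gain. The synchronous time law of Theorem~\ref{thm:flp} therefore brings two robots to them at the same instant.

\section{Conclusions}\label{sec:conclusions}

The disjointness guarantee of the GRL can be strengthened to a separation guarantee that depends only on the number of robots, their spacing and the local geometry of the walls. For workspaces of corner order $1$, the worst-case separation of the plain construction is smaller by a factor of order $\sqrt N$ than what is geometrically possible. The loss is caused by the stagnation points next to the terminals. Covering them with explicit virtual disks removes it, and keeps the harmonic potential, the induced assignment and the synchronous time law. After rounding the walls, the same optimal order is reached in every bounded workspace whose terminals are connected with the given clearance.

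The optimality is in the worst case and up to constants, which have not been evaluated or tested numerically. We do not claim that the separation is nearly optimal in each instance, and we give no bound on path length or on the reflection depth needed to reach a given defect.

\end{document}
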